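# Exact Line Search Can Destabilize TD: A Sharp Logarithmic Threshold for Force Dominance

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal-difference (TD) learning with a target network takes $K$ gradient steps on a frozen loss between target refreshes. When the ratio $\eta$ of target sensitivity to strong convexity is below one, short curvature-checked steps are known to converge, however large the curvature. We ask whether this remains true if each step is chosen to decrease the frozen loss as much as possible. It does not: for every $\eta>0$ and every $K$, TD with exact line search can cycle forever. We then locate the stability threshold, including its leading constant. For inner condition number $\mathcal B$ it equals $(1+o(1))\,\pi/(2\ln N)$, where $N=\min\{\sqrt{\mathcal B},\mathcal B/K\}\to\infty$. Below this level, every stepsize rule between the curvature-checked cap and exact line search converges linearly, also under generalized smoothness. The proof bounds the loss restored by target refreshes by the area that the trajectory spans, and estimates this area with Douglas's formula from the theory of minimal surfaces.

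## 1 Introduction

TD learning (Sutton, 1988) generally has no fixed objective on which to run a line search. A target network (Mnih et al., 2015) supplies a temporary one. While the target $\theta_t$ is frozen, the learner descends an ordinary loss $H(\theta_t,\cdot)$, to which any stepsize rule can be applied.

Asadi et al. (2023) proved convergence of this scheme under *force dominance*: the sensitivity $F_\theta$ of the gradient to the target must be smaller than the strong convexity constant $F_w$. The paper *Global Linear Convergence of Inexact TD Under Generalized Smoothness*, cited below as GLC, extends this result to unbounded curvature. It caps each step so as to certify inner descent, and concludes that $\eta=F_\theta/F_w<1$ suffices for every $K$. Curvature affects the speed of convergence and leaves the condition on $\eta$ unchanged.

The cap in GLC requires a known curvature profile and can be very conservative. Exact line search needs no profile, and from any given point it descends at least as much as the capped step. This suggests a question: *does force dominance still guarantee convergence when the inner steps descend more?*

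The answer is no. With condition number $\mathcal B$, the threshold on $\eta$ drops from $1$ to

$$\eta^\star(\mathcal B,K)\sim\frac{\pi}{2\ln\min\{\sqrt{\mathcal B},\,\mathcal B/K\}}. \tag{1}$$

The formula reflects a balance. Let $F_w=1$. A line-search step of unit length lowers the frozen loss by at least $1/2$. Along a closed path of $n$ nearly orthogonal unit steps, target refreshes can restore about $(\eta/\pi)\ln n$ per step. The condition number and the target period limit how large $n$ can be.

### 1.1 Contributions

- **Cycles under force dominance.** For every $K$ and every $\eta>0$ we construct a smooth loss with an affine target map on which exact line search cycles (Proposition 5.1). Appendix A.3 gives a three-dimensional cycle that can be checked by hand.
- **Convergence without a sufficient-decrease certificate.** We prove global linear convergence under generalized smoothness for all steps up to the exact one, provided $\eta$ is below a logarithmic bound (Theorem 4.3).
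- **The sharp threshold.** These results match to leading order, uniformly in $K$, and give (1) (Theorem 5.2).
- **A target-period law for stability.** In GLC, $K\gtrsim\mathcal B$ secures a fixed contraction per refresh. With exact line search, for small fixed $\eta$ and large $\mathcal B$, a period proportional to $\mathcal B$ is needed to guarantee convergence at all (Corollary 5.3).

## 2 Problem Setting

Let $H:\mathbb R^d\times\mathbb R^d\to\mathbb R$ be continuous, and $C^2$ in its second argument. The first argument is the target parameter and the second is the online parameter. Write $f_t=H(\theta_t,\cdot)$. *Period* $t$ of inexact TD is

$$w_{t,0}=\theta_t,\qquad w_{t,k+1}=w_{t,k}-\gamma_{t,k}\nabla f_t(w_{t,k})\quad(0\le k<K),\qquad \theta_{t+1}=w_{t,K}. \tag{2}$$

We use the three structural assumptions of GLC.

**Assumption 2.1** (Target force). *For every $w$, the map $\theta\mapsto\nabla_wH(\theta,w)$ is $F_\theta$-Lipschitz.*

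**Assumption 2.2** (Optimization force). *Every $H(\theta,\cdot)$ is $F_w$-strongly convex, and $\eta\triangleq F_\theta/F_w<1$.*

**Assumption 2.3** (Generalized smoothness). *There is a nondecreasing positive function $\ell$ with $\|\nabla_w^2H(\theta,w)\|_{\rm op}\le\ell(\|\nabla_wH(\theta,w)\|)$ for all $\theta,w$.*

The map $\theta\mapsto\arg\min H(\theta,\cdot)$ is then an $\eta$-contraction. Its fixed point $\theta^\star$ is the unique solution of $\nabla_wH(\theta^\star,\theta^\star)=0$. Dividing $H$ by $F_w$, **we take $F_w=1$ from now on**, so that $F_\theta=\eta$.

### 2.1 Line Search on the Frozen Loss

Let $g=\|\nabla f_t(w)\|$. The *exact step* $\gamma^{\rm ls}$ minimizes $\gamma\mapsto f_t(w-\gamma\nabla f_t(w))$. If $g=0$ we set $\gamma^{\rm ls}=1$.

**Definition 2.4.** *A stepsize is* non-overshooting *if*

$$\frac1{2\ell(3g/2)}\le\gamma\le\gamma^{\rm ls}. \tag{3}$$

This interval contains the cap $\gamma^{\rm safe}=\int_0^{1/2}dv/\ell((1+v)g)$ of GLC, by their Lemmas 3.4 and A.1. Their analysis rests on the certificate

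$$f_t(w)-f_t(w^+)\ge\gamma g^2/2, \tag{4}$$

where $w^+$ is the next iterate.

**Remark 1.** On a quadratic, exact line search satisfies (4) with equality, so the argument of GLC gives convergence for all $\eta<1$. The instability studied here is therefore invisible in linear TD with squared loss.

## 3 Line-Search Preliminaries

Integrating Assumption 2.1 along a segment gives

$$|H(\theta,w)-H(\theta,w')-H(\theta',w)+H(\theta',w')|\le\eta\|\theta-\theta'\|\,\|w-w'\|. \tag{5}$$

This is the function-gap inequality of Drusvyatskiy & Xiao (2023). In place of (4), we have only the following estimates.

**Lemma 3.1** (One step). *The interval (3) is nonempty. Let $w^+=w-\gamma\nabla f(w)$ be a non-overshooting step on $f=f_t$ with $\ell(3g/2)\le\mathcal B$, and put $\delta=f(w)-f(w^+)$. Then*

$$\frac1{2\mathcal B}\le\gamma\le1,\qquad \|w^+-w\|^2\le2\delta\min\{1,\gamma\sqrt{2\mathcal B}\}, \tag{6}$$

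*and for every $z$,*

$$\|w^+-z\|^2\le(1-\gamma)\|w-z\|^2+2\gamma\big(f(z)-f(w)\big)+2\delta. \tag{7}$$

Under (4), the last term of (7) improves to $2\gamma\delta$ and can be absorbed by the middle term. This is the cancellation used in GLC. Without it, we must compare decreases achieved on many different frozen losses.

## 4 Convergence of TD with Non-Overshooting Steps

*The proofs for Sections 3 and 4 are in Appendix A.1.*

### 4.1 The Circulation Bound

If $H$ did not depend on the target, the changes in loss around a closed polygon would sum to zero. The next lemma bounds the defect caused by refreshing the target at each vertex.

**Lemma 4.1** (Circulation). *Let $N\ge1$ and $0=s_0\le\dots\le s_m=V$. Suppose that $z_0,\dots,z_m\in\mathbb R^d$ satisfy*

$$\|z_j-z_i\|^2\le s_j-s_i\quad(i\le j),\qquad \sum_{i<m}\|z_{i+1}-z_i\|\le\sqrt{NV}.$$

*Then, with $z_{m+1}=z_0$,*

$$\Big|\sum_{i=0}^m\big(H(z_i,z_{i+1})-H(z_i,z_i)\big)\Big|\le\eta V\Big(\frac{\ln N}{\pi}+4\Big).$$

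### 4.2 Descent Across Target Refreshes

For $\mathcal B\ge1$ define

$$N\triangleq\max\big\{1,\min\{\sqrt{\mathcal B},\,\mathcal B/K\}\big\}. \tag{8}$$

Our stability condition is that, for some $\varepsilon\in(0,1/4]$,

$$\eta\le\min\Big\{\frac{(1-3\varepsilon)\pi}{2(\ln N+4\pi)},\ \frac{\varepsilon^{3/2}}{16}\Big\}. \tag{9}$$

Let $S_{a,b}=\sum_{t=a}^{b-1}\big(f_t(\theta_t)-f_t(\theta_{t+1})\big)$ be the total decrease recorded in periods $a,\dots,b-1$.

**Proposition 4.2** (A fraction of the descent survives). *Assume (9). Suppose that all steps in periods $a,\dots,b-1$ are non-overshooting with $\ell(3g/2)\le\mathcal B$, and that their stepsizes sum to at most $\varepsilon$. Then*

$$\|\theta_b-\theta_a\|^2\le2(1+2\varepsilon)S_{a,b},\qquad \varepsilon S_{a,b}\le f_b(\theta_a)-f_b(\theta_b)\le2S_{a,b}. \tag{10}$$

The two conclusions are proved by a joint induction. Control of the loss gives control of distances through (7), and control of distances gives control of the loss through Lemma 4.1.

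### 4.3 From Short Windows to the Fixed Point

Define the Lyapunov function and gradient envelope

$$\mathcal V(w)\triangleq\|w-\theta^\star\|^2+\frac{14}{\varepsilon}\big(H(\theta^\star,w)-H(\theta^\star,\theta^\star)\big),$$

$$M\triangleq\max\Big\{\|\nabla_wH(\theta,w)\|:\ \|\theta-\theta^\star\|,\|w-\theta^\star\|\le2\sqrt{\mathcal V(\theta_0)}\Big\}.$$

This is the envelope of GLC, taken over a larger ball.

**Theorem 4.3** (Global linear convergence). *Let Assumptions 2.1–2.3 hold, set $\mathcal B=\ell(3M/2)$, and assume (9). For every choice of non-overshooting stepsizes in (2), and in particular for exact line search,*

$$\|\theta_t-\theta^\star\|^2\le4\,\mathcal V(\theta_0)\Big(1-\frac{\varepsilon^2}{10}\Big)^{\lfloor tK/(K+\mathcal B)\rfloor}.$$

For fixed $\varepsilon$, the bound halves every $O(\mathcal B+K)$ inner steps.

## 5 The Sharp Stability Threshold

*The proofs for this section are in Appendix A.2.*

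The logarithm in (9) and its constant are both attained by periodic orbits.

**Proposition 5.1** (Cycles). *There is an absolute constant $C_0\ge1$ with the following property. Let $n\ge201$ be odd, $K\ge1$ and $\varepsilon\in(0,1/2]$. There is a $C^\infty$ loss $H(\theta,w)=\varphi(w)-\langle A\theta+b,w\rangle$ with*

$$\eta=\|A\|_{\rm op}\le\frac{(1+2\varepsilon)\pi}{2(\ln n-2)},\qquad I\preceq\nabla^2\varphi\preceq\frac{C_0\,n\max\{n,K\}}{\varepsilon^3}\,I,$$

*on which the targets generated by (2) with exact line search have an orbit of period $n$.*

Let $\eta^\star(\mathcal B,K)$ be the supremum of all $\eta_0<1$ such that TD with exact line search converges to $\theta^\star$ for every $H$ with $\ell\equiv\mathcal B$ and $\eta\le\eta_0$, in every dimension and from every initialization.

**Theorem 5.2** (Sharp threshold). *With $N$ as in (8), uniformly in $\mathcal B$ and $K$ as $N\to\infty$,*

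$$\eta^\star(\mathcal B,K)=\frac{\pi}{2\ln N}\Big(1+O\big((\ln N)^{-2/3}\big)\Big).$$

### 5.1 Regime I: Short Periods, $K\le\sqrt{\mathcal B}$

Here $\eta^\star\sim\pi/\ln\mathcal B$.

**Insight.** To leading order, freezing the target for $\sqrt{\mathcal B}$ steps gives no more stability than refreshing it after every step.

### 5.2 Regime II: Long Periods, $\sqrt{\mathcal B}\le K\ll\mathcal B$

Here $\eta^\star\sim\pi/(2\ln(\mathcal B/K))$. Solving for $K$ gives the following law.

**Corollary 5.3.** *Fix $c\in(0,1)$ and let $\eta_0>0$ be sufficiently small. Consider all problems with $\ell\equiv\mathcal B$ and $\eta\le\eta_0$.*

1. *If $\mathcal B\le e^{(1-c)\pi/\eta_0}$ or $K\ge\mathcal B\,e^{-(1-c)\pi/(2\eta_0)}$, exact line search converges on all of them.*
2. *If $\mathcal B\ge e^{(1+c)\pi/\eta_0}$ and $K\le\mathcal B\,e^{-(1+c)\pi/(2\eta_0)}$, it cycles on one of them.*

**Insight.** Once the conditioning is poor enough, the shortest safe target period is proportional to $\mathcal B$.

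### 5.3 Regime III: Unbounded Curvature Growth

**Corollary 5.4.** *Let $\ell$ be any unbounded nondecreasing profile with $\ell(0)\ge201$. For every $K\ge1$ and $\eta_0>0$, exact line search cycles on some loss that satisfies Assumptions 2.1–2.3 with this $\ell$ and with $\eta\le\eta_0$.*

**Insight.** Arbitrarily slow curvature growth reduces the global threshold to zero. For small $\eta_0$, Theorem 4.3 shows that the same problems converge from initializations near $\theta^\star$. Thus the initialization can decide whether TD converges, whereas under curvature-checked steps it affects only the speed.

## 6 Related Work

**Force dominance and surrogate losses.** The closest results are those of Asadi et al. (2023) and GLC, whose steps satisfy (4). The curvature model comes from Zhang et al. (2020), Li et al. (2023) and Tyurin (2024). The same force ratio governs performative prediction (Perdomo et al., 2020), and our use of $H(\theta^\star,\cdot)$ as a reference objective follows Drusvyatskiy & Xiao (2023). D'Orazio et al. (2025) show that a fixed relative decrease of a surrogate loss need not give convergence in variational inequalities, when the update direction is unrestricted. D'Orazio et al. (2026) analyze constant inner steps on quadratic surrogates. Zhang & Zhang (2026) show that reordering two inner steps can destabilize learning with rebuilt targets. We know of no earlier threshold for line search under force dominance.

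**Exact line search.** De Klerk et al. (2017) determine its worst-case rate on a fixed smooth strongly convex function. They allow errors in the direction, but the search is still performed on the true objective. Bolte & Pauwels (2022) construct nonconvergent iterates in the absence of strong convexity. Hammond & Magnanti (1987) extend steepest descent to asymmetric equations. They prove convergence for linear systems whose squared matrix is positive definite, and local convergence for nonlinear systems. Our result is global and nonlinear, and comes with matching counterexamples.

**Techniques.** The energy formula behind Lemma 4.1 is due to Douglas (1931). A logarithmic loss at Hölder exponent $1/2$ is familiar from the endpoint of Young's (1936) integral and from the Rademacher–Menshov theorem, whose Hilbert-transform example suggested our polygon. Lessard et al. (2016) and Goujaud et al. (2023) use periodic orbits to refute convergence of momentum methods, the latter with orbits built from roots of unity. Soleymani et al. (2026) use circulation to characterize regret guarantees of gradient descent.

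## 7 Conclusion

Force dominance guarantees convergence of TD for steps that satisfy the certificate (4), but steps that descend more can lose this guarantee. For exact line search the correct condition is $\eta\lesssim\pi/(2\ln N)$. It involves both the curvature and the target period, and its constant is determined by the area that a descent path can span.

**Limitations and Future Work**

The analysis uses exact gradients, and we have not optimized the lower-order constants. The counterexamples lie in the abstract class of GLC. We do not claim that they arise from on-policy Markov reward processes, or that their cycles are attracting. Their dimension is exponential in $1/\eta$, and the threshold in fixed dimension remains open.

## A Appendix

### A.1 Proofs of the Convergence Results

We translate so that $\theta^\star=0$.

**Proof of Lemma 3.1.** If $g=0$, then $w^+=w$ and $\ell(0)\ge1$, and (7) is strong convexity.

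Let $g>0$, $w(s)=w-s\nabla f(w)$ and $\psi(s)=f(w(s))$. Let $s_1$ be the first $s>0$ with $\|\nabla f(w(s))-\nabla f(w)\|=g/2$. On $[0,s_1]$ the Hessian norm is at most $\ell(3g/2)$ and $\psi'\le-g^2/2$. Hence $\gamma^{\rm ls}\ge s_1\ge1/(2\ell(3g/2))$. Since $\psi$ decreases on $[0,\gamma^{\rm ls}]$, we get $\delta\ge g^2/(4\mathcal B)$.

Next, $\psi'(0)=-g^2$ and $\psi''\ge g^2$, so $\gamma^{\rm ls}\le1$. Together with $\psi'(\gamma)\le0$, the bound on $\psi''$ gives $2\delta\ge\gamma^2g^2=\|w^+-w\|^2$. Therefore
$$\|w^+-w\|^2\le\sqrt{2\delta}\,\gamma g\le2\delta\gamma\sqrt{2\mathcal B},$$
which completes (6). For (7), expand $\|w^+-z\|^2$ and use $\langle\nabla f(w),z-w\rangle\le f(z)-f(w)-\frac12\|z-w\|^2$. $\square$

We will use (7) in iterated form. Consider consecutive steps leading from $w'$ to $w''$, possibly across refreshes. Let $S$ be the sum of their decreases and $\chi=\prod(1-\gamma)$. If $f_t(z)-f_t(w_{t,k})\le Q$ at each of these steps, then

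$$\|w''-z\|^2\le\chi\|w'-z\|^2+2(1-\chi)Q+2S. \tag{11}$$

**Proof of Lemma 4.1.** We may assume $V>0$. If $s_i=s_{i+1}$ then $z_i=z_{i+1}$, and we delete the repeated point. Mollifying $H$ preserves Assumption 2.1, and the mollifications converge pointwise. So we may assume that $H$ is smooth.

Let $z:\mathbb R\to\mathbb R^d$ be the 2-periodic piecewise affine curve with $z(s_i/V)=z_i$ that runs along the chord from $z_m$ to $z_0$ on $[1,2]$. Put $G(x)=\nabla_wH(x,x)$.

*Step 1: reduction to a line integral.* By Assumption 2.1, $H(z_i,z_{i+1})-H(z_i,z_i)$ differs from the integral of $G$ along that edge by at most $\frac\eta2\|z_{i+1}-z_i\|^2$. The squared edge lengths, including the chord, sum to at most $2V$. The sum in the lemma is therefore within $\eta V$ of $\oint\langle G,dz\rangle$.

*Step 2: Stokes' theorem.* View $z$ as a function on the unit circle with angle $\pi s$, and let $u$ be its harmonic extension to the disk $\mathbb D$. The Jacobian $DG$ is a symmetric matrix plus a matrix of norm at most $\eta$. Hence
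$$|\langle DG\,u_x,u_y\rangle-\langle DG\,u_y,u_x\rangle|\le2\eta\|u_x\|\|u_y\|\le\eta\big(\|u_x\|^2+\|u_y\|^2\big).$$
Apply Stokes' theorem on disks of radius tending to one. The boundary curves converge to $z$ uniformly, and their derivatives converge in $L^2$. We obtain
$$\Big|\oint\langle G,dz\rangle\Big|\le\eta\,\mathcal E,\qquad \mathcal E=\int_{\mathbb D}\big(\|u_x\|^2+\|u_y\|^2\big).$$
Douglas's formula states that

$$\mathcal E=\frac1\pi\int_0^1\frac{\pi^2\,\omega(h)}{4\sin^2(\pi h/2)}\,dh,\qquad \omega(h)=\int_0^2\|z(s+h)-z(s)\|^2ds. \tag{12}$$

(By Parseval's identity, both sides equal $2\pi\sum_k|k|\,\|\hat z_k\|^2$.)

*Step 3: the energy estimate.* We claim that $\|z(s')-z(s)\|^2\le V(s'-s)$ whenever $s\le s'$. Two breakpoints either lie in the same period's copy of $[0,1]$, where this is the hypothesis, or satisfy $s'-s\ge1$, where it holds because the squared diameter is at most $V$. The claim follows within a single affine piece. On a product of two different pieces, $\|z(s')-z(s)\|^2-V(s'-s)$ is convex and nonpositive at the corners. This proves the claim.

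For $0<h\le1$ we deduce
$$\omega(h)\le2Vh,\qquad \omega(h)\le V(h+2h^2),\qquad \omega(h)\le2V\sqrt N\,h^{3/2}.$$
The first bound is immediate. For the second, the integrand is at most $Vh^2$ on $[1,2-h]$ and at most $Vh$ on the remaining set, which has measure $1+h$. For the third, bound one factor $\|z(s+h)-z(s)\|$ by $\sqrt{Vh}$. The other factor integrates to at most $h$ times the length of the closed curve, and this length is at most $2\sqrt{NV}$.

On $(0,1]$ we have $\pi^2/(4\sin^2(\pi h/2))\le h^{-2}+\frac32$. Splitting the $h^{-2}$ part of (12) at $h=1/N$ gives
$$\mathcal E\le\frac V\pi\Big(4+(\ln N+2)+\frac32\Big)\le V\Big(\frac{\ln N}\pi+3\Big).$$
Adding the error from Step 1 finishes the proof. $\square$

**Proof of Proposition 4.2.** We induct on $b-a$, the case $a=b$ being trivial. Put $S=S_{a,b}$ and $V=2(1+2\varepsilon)S$. For $a\le t<b$, the induction hypothesis gives
$$f_t(\theta_a)-f_t(w_{t,k})\le2S_{a,t}+f_t(\theta_t)-f_t(w_{t,k})\le2S.$$
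Apply (11) with $z=w'=\theta_a$ and $Q=2S$. Since $1-\chi\le\varepsilon$, we get $\|\theta_b-\theta_a\|^2\le V$. The corresponding bound holds on every shorter window by induction. So $\theta_a,\dots,\theta_b$ satisfy the first hypothesis of Lemma 4.1 with weights $2(1+2\varepsilon)S_{a,t}$.

We bound the length of this polygon in two ways. Every stepsize is at least $1/(2\mathcal B)$, so $b-a\le\mathcal B/K$. By Cauchy–Schwarz, the squared length is at most $(\mathcal B/K)V$. Alternatively, summing (6) over the inner steps and applying Cauchy–Schwarz bounds the squared length by $2\sqrt{2\mathcal B}\,\varepsilon S\le\sqrt{\mathcal B}\,V$. The length is thus at most $\sqrt{NV}$.

Lemma 4.1 and (9) now give
$$|f_b(\theta_a)-f_b(\theta_b)-S|\le(1+2\varepsilon)(1-3\varepsilon)S\le(1-\varepsilon)S.\qquad\square$$

**Proof of Theorem 4.3.** Divide the periods into consecutive blocks, ending a block with the first period in which its total stepsize exceeds $\varepsilon$. Put $\phi(w)=H(0,w)-H(0,0)\ge0$.

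Let a block start at period $a$, and let $w=w_{b,k}$ be an iterate generated in it. Assume inductively that $\mathcal V(\theta_a)\le\mathcal V(\theta_0)$ and that all iterates before $w$ have norm at most $2\sqrt{\mathcal V(\theta_0)}$. All steps so far then have $g\le M$, so Lemma 3.1 and Proposition 4.2 apply. Let $r=\|\theta_a\|$, and let $S$ be the sum of the decreases from $\theta_a$ to $w$.

*Step 1: displacement.* Consider an intermediate step from $w_{t,i}$, and let $S'$ be the decrease accumulated in the block before it. By (10),

$$f_t(\theta_a)-f_t(w_{t,i})\le2S'. \tag{13}$$

If $\|w_{t,i}-\theta_a\|^2\le4S'$, then (7) bounds the next squared distance by $4(1-\gamma)S'+4\gamma S'+2\delta\le4(S'+\delta)$. Hence all iterates of the block up to and including $w$ lie within $2\sqrt S$ of $\theta_a$. In particular, the targets have norm at most $r+2\sqrt S$.

*Step 2: the reference loss.* By (10), $f_b(\theta_a)-f_b(w)\ge\varepsilon S$. Using (5), $\eta\le\varepsilon/16$ and Young's inequality,
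$$\phi(w)-\phi(\theta_a)\le-\varepsilon S+2\eta(r+2\sqrt S)\sqrt S\le-\frac\varepsilon2S+\frac{4\eta^2}\varepsilon r^2.$$
Since $\eta^2\le\varepsilon^3/256$,

$$\frac{14}\varepsilon\big(\phi(w)-\phi(\theta_a)\big)\le-7S+\frac{7\varepsilon}{32}r^2. \tag{14}$$

As $\phi(w)\ge0$, this implies $7S\le\mathcal V(\theta_a)$. Therefore

$$\|w\|\le r+2\sqrt S\le2\sqrt{\mathcal V(\theta_a)}. \tag{15}$$

*Step 3: contraction over a block.* Suppose that $w$ ends the block, so that $1-\chi\ge1-e^{-\varepsilon}\ge3\varepsilon/4$. By (13) and (5), we may apply (11) with $z=0$ and
$$Q=-\phi(\theta_a)+\eta(r+2\sqrt S)r+2S.$$
Since $\eta\le1/8$, we have $2Q\le-2\phi(\theta_a)+r^2/2+5S$. Thus
$$\|w\|^2\le r^2-(1-\chi)\big(r^2/2+2\phi(\theta_a)\big)+7S.$$
Adding (14) yields
$$\mathcal V(w)\le\mathcal V(\theta_a)-\frac{5\varepsilon}{32}r^2-\frac{3\varepsilon}2\phi(\theta_a)\le\Big(1-\frac{\varepsilon^2}{10}\Big)\mathcal V(\theta_a).$$

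This inequality and (15) close the induction. Every stepsize is therefore at least $1/(2\mathcal B)$, and every block has at most $1+\mathcal B/K$ periods. At least $\lfloor tK/(K+\mathcal B)\rfloor$ blocks are complete by time $t$, and (15) gives the theorem. $\square$

### A.2 Construction of the Cycles and Proofs for Section 5

Fix $\zeta\in C^\infty(\mathbb R)$ with $\zeta=0$ on $(-\infty,0]$, $\zeta'(1)=1$ and $0\le\zeta''\le2$. Define a *wall* at $y$, with force $p$ and margin $\mu>0$, by
$$W_{y,p,\mu}(w)=\mu\,\zeta\big(1+\langle p,w-y\rangle/\mu\big).$$
It is convex, has gradient $p$ at $y$, and has Hessian at most $2pp^\top/\mu$. Both it and its gradient vanish where $\langle p,y-w\rangle\ge\mu$. There we call it *inactive*.

**Proof of Proposition 5.1.**

*Step 1: the polygon.* Put $n'=(n-1)/2$, $\beta=1/(n-2)$ and $\nu=1-\beta$. For $1\le j\le n'$ let
$$\xi_j=\frac{2\pi j}n,\qquad\lambda_j=\frac2n(1+2\beta\cos\xi_j)\in\Big(0,\frac4n\Big].$$
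Regard $\mathbb C^{n'}$ as a real inner product space, and let $J$ be multiplication by $\mathrm i$. For $t\in\mathbb Z/n$ define
$$x_t=\Big(\frac{\sqrt{\lambda_j}}{2\sin(\xi_j/2)}e^{\mathrm it\xi_j}\Big)_{j\le n'},\qquad E_t=x_{t+1}-x_t.$$
All $x_t$ have the same norm, and $\sin(\xi_j/2)\ge2j/n$ gives $\|x_t\|^2\le n/2$.

We have $\langle E_t,E_{t+k}\rangle=\sum_j\lambda_j\cos k\xi_j$. By the identity $\frac2n\sum_j\cos k\xi_j=\mathbf 1_{k\equiv0}-\frac1n$, this equals $\nu$ for $k\equiv0$, equals $0$ for $k\equiv\pm1$, and equals $-\beta$ otherwise. Consequently,

$$\langle E_t,x_t\rangle=-\frac\nu2,\qquad\langle E_t,x_{t-k}-x_t\rangle=\beta\min\{k-1,n-3\}\quad(1\le k<n). \tag{16}$$

In particular, $|\langle E_t,x_u\rangle|\le1/2$ for all $t,u$. Next, put
$$\Lambda(k)\triangleq\langle Jx_t,E_{t+k}\rangle=\sum_j\lambda_j\frac{\cos((k+\frac12)\xi_j)}{2\sin(\xi_j/2)}.$$
Comparison with $\int_{\pi/n}^{\pi/2}\cot x\,dx$ gives
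$$\Lambda(0)=\Lambda(-1)\ge\frac{1-2\beta}\pi\ln\frac n\pi\ge\frac{\ln n-2}\pi.$$
Since $1/\sin x\le\cot x+1$ on $(0,\pi/2]$, we also have $|\Lambda(k)|\le\Lambda(0)+\frac12$.

Set $\eta=(\nu/2+\varepsilon)/\Lambda(0)$. This satisfies the stated bound and is less than one. Adjoin an orthogonal unit vector $e$ with $Je=0$, and let
$$v_t=\eta Jx_t+re-x_t,$$
where $r\in(0,4\sqrt n]$ is chosen so that $\|v_t\|^2=16n$. The preceding formulas give

$$\langle v_t,E_t\rangle=\nu+\varepsilon,\qquad\langle v_t,E_{t-1}\rangle=\varepsilon,\qquad|\langle v_t,E_u\rangle|\le2\ \text{ for all }u. \tag{17}$$

*Step 2: a periodic gradient trajectory.* If $K=1$, put $\tau=\tau_0=0$. Otherwise put $\tau=\varepsilon/(128n)$, and choose $0=\tau_0<\dots<\tau_{K-1}=\tau$ with $\tau_{k+1}-\tau_k$ proportional to $1/K+2^{k-K+2}$. Every increment is at least $\tau/(3K)$ and at most twice its predecessor, and the last is at least $\tau/3$. Define
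$$w_{t,k}=x_t+\tau_kv_t\ \ (0\le k<K),\qquad y_t=w_{t,K-1},\qquad p_t=-10nE_t+\alpha v_t,$$
where $\alpha=1+(10n-1)\tau\in[1,2]$. With $\mu=\varepsilon/384$, let
$$H_1(\theta,w)=\tfrac12\|w\|^2-\langle\eta J\theta+re,w\rangle+\sum_tW_{y_t,p_t,\mu}(w).$$

We check that wall $t$ is inactive at every $w_{u,k}$ other than $y_t$. By (16) and (17), $\langle p_t,x_t-x_{t-1}\rangle=\alpha\varepsilon\ge\varepsilon$, and $\langle p_t,x_t-x_{t-k}\rangle\ge5k-4k\ge\varepsilon$ for $2\le k<n$. Also, $\langle p_t,v_t\rangle\ge n$ and $|\langle p_t,v_u\rangle|\le52n$. It follows that
$$\langle p_t,y_t-w_{u,k}\rangle\ge\begin{cases}\varepsilon-52n\tau\ge\mu,&u\ne t,\\ n\tau/3=\mu,&u=t,\ k\le K-2.\end{cases}$$
Hence
$$\nabla_wH_1(x_t,w_{t,k})=-(1-\tau_k)v_t\quad(k\le K-2),\qquad\nabla_wH_1(x_t,y_t)=10n(y_t-x_{t+1}).$$
These points therefore form an orbit of (2) with $\theta_t=x_t$. The stepsizes are $(\tau_{k+1}-\tau_k)/(1-\tau_k)$ for $k\le K-2$, and $1/(10n)$ for $k=K-1$.

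The Gram matrix of the $E_t$ has absolute row sums at most $2$, and $\|\sum_tv_tv_t^\top\|_{\rm op}\le16n^2$. Thus $\|\sum_tp_tp_t^\top\|_{\rm op}\le528n^2$, and $\|\nabla_w^2H_1\|_{\rm op}=O(n^2/\varepsilon)$.

If $K=1$, then $\nabla_wH_1(x_t,x_{t+1})=-10nE_{t+1}+\eta JE_t$ is orthogonal to $E_t$. Every step is then exact, and the proof is complete.

*Step 3: making the steps exact when $K\ge2$.* Index the steps by $j=tK+k\in\mathbb Z/(nK)$, with stepsizes $\gamma_j$. Let $c_j$ be the inner product of the gradients of $H_1(x_t,\cdot)$ at the two ends of step $j$. All walls are inactive at $x_{t+1}$, so the gradient there is $E_t-v_t$. Using (17) and $16n\tau=\varepsilon/8$,
$$c_j=\begin{cases}16n(1-\tau_k)(1-\tau_{k+1}),&k\le K-3,\\ 10n(1-\tau_{K-2})(\nu+7\varepsilon/8),&k=K-2,\\ 10n\big(7\varepsilon/8+\tau(\nu+\varepsilon)\big),&k=K-1.\end{cases}$$
In all cases $\varepsilon n\le c_j\le16n$.

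We cancel these inner products with extra coordinates. Let $(\mathbf e_j)$ be the standard basis of $\mathbb R^{nK}$, and put
$$h_j^2=\gamma_{j-1}\gamma_jc_{j-1},\qquad z_j=h_j\mathbf e_j,\qquad q_j=\frac{z_j-z_{j+1}}{\gamma_j},\qquad\mu_j=\frac{h_j^2}{2\gamma_j},$$
$$\varphi_2(z)=\tfrac12\|z\|^2+\sum_jW_{z_j,\,q_j-z_j,\,\mu_j}(z).$$
Since $\gamma_j<1/2$,

$$\langle q_j-z_j,z_j\rangle>\mu_j,\qquad\langle q_j-z_j,z_i\rangle\le0\quad(i\ne j). \tag{18}$$

So only wall $j$ is active at $z_j$. Hence $\nabla\varphi_2(z_j)=q_j$ and $z_{j+1}=z_j-\gamma_j\nabla\varphi_2(z_j)$. Moreover,
$$\langle q_j,q_{j+1}\rangle=-\frac{h_{j+1}^2}{\gamma_j\gamma_{j+1}}=-c_j.$$
Take $H((\theta,z'),(w,z))=H_1(\theta,w)+\varphi_2(z)$. The points $(w_{t,k},z_j)$ form an orbit of (2), and the gradients at the two ends of each step are orthogonal. Every step is thus an exact line search.

It remains to bound $\nabla^2\varphi_2$. Each coordinate occurs in only two of the forces $q_j-z_j$, so
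$$\|\nabla^2\varphi_2\|_{\rm op}\le1+4\max_j\frac{\|q_j-z_j\|^2}{\mu_j}\le1+\max_j\frac8{\gamma_j}\Big(1+\frac{\gamma_{j+1}c_j}{\gamma_{j-1}c_{j-1}}\Big).$$
Here $1/\gamma_j\le384nK/\varepsilon$ and $c_j/c_{j-1}\le16/\varepsilon$. The ratio $\gamma_{j+1}/\gamma_j$ is at most $40/\varepsilon$ when step $j+1$ ends a period, and at most $3$ otherwise. Thus $\gamma_{j+1}/\gamma_{j-1}\le120/\varepsilon$, and the bound is $O(nK/\varepsilon^3)$. $\square$

**Proof of Theorem 5.2.** For the lower bound, apply Theorem 4.3 with $\varepsilon=(8\pi/\ln N)^{2/3}$.

For the upper bound, apply Proposition 5.1 with $\varepsilon=1/\ln N$ and with $n$ the largest odd integer not exceeding $\varepsilon^3N/C_0$. The Hessian norm is at most $N\max\{N,K\}\le\mathcal B$. The force ratio is at most
$$\frac\pi{2\ln N}\Big(1+O\Big(\frac{\ln\ln N}{\ln N}\Big)\Big).\qquad\square$$

**Proof of Corollary 5.3.** In case 1, $\ln N\le(1-c)\pi/(2\eta_0)$, so (9) holds with $\varepsilon=c/6$ for small $\eta_0$. In case 2, $\ln N\ge(1+c)\pi/(2\eta_0)$, so the cycle in the preceding proof has force ratio at most $\eta_0$ for small $\eta_0$. $\square$

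**Proof of Corollary 5.4.** Take the construction above with $\varepsilon=1/2$ and with $n$ so large that $\eta\le\min\{\eta_0,1/100\}$. We move every inner minimizer away from the walls and then rescale.

*Step 1: $\Lambda\ge-3$.* For $1\le k\le n'$,
$$\Lambda(k-1)-\Lambda(k)=\sum_j\lambda_j\sin k\xi_j\ge\frac{\cos(\pi k/n)-(-1)^k}{n\sin(\pi k/n)}-2\beta\ge-3\beta.$$
Also, $\Lambda(n')=\sum_j(-1)^j\lambda_j/(2\sin(\xi_j/2))\ge-1$, because the terms alternate and decrease in magnitude. The claim follows from $3\beta n'\le2$, periodicity, and $\Lambda(-1-k)=\Lambda(k)$.

*Step 2: moving the minimizers.* In $H_1$, replace $\theta$ by its projection $\Pi\theta$ onto the convex hull of the $x_t$, and add the term
$$\frac{r^2}{100}\,\zeta\Big(\frac{100\langle e,w\rangle}r-1\Big).$$
This term has curvature at most $200$ and vanishes near the orbit, where $\langle e,w\rangle\le\tau r$. The cycle and Assumptions 2.1–2.2 are preserved.

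If the walls $W$ are deleted, the minimizer for target $\theta$ is $\bar w=\eta J\Pi\theta+\bar se$ for some $\bar s\in[0,r/50]$, with $z=0$ in any extra coordinates. Step 1 gives
$$\langle p_t,\bar w\rangle\le36n\eta+2r^2/50\le n,\qquad\langle p_t,y_t\rangle\ge5n\nu-\alpha\|x_t\|^2\ge3n.$$
By these bounds and (18), there is a radius $\rho>0$, independent of $\theta$, such that all walls are inactive within distance $\rho$ of this point. The point therefore also minimizes the full loss. By strong convexity, the Hessian norm is at most $201$ wherever the gradient norm is below $\rho$.

*Step 3: rescaling.* Let $L$ be a global bound on the Hessian norm, and choose $R$ with $\ell(R\rho)\ge L$. The loss $R^2H(\cdot/R,\cdot/R)$ satisfies Assumption 2.3 with profile $\ell$. It has the same force ratio, and the rescaled cycle is an orbit of exact line search. $\square$

### A.3 A Three-Dimensional Example

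Let $K=1$, and define the commuting linear maps
$$U(a,b,c)=(-b,a,-c),\qquad A(a,b,c)=\tfrac23(-a-b,\ a-b,\ 0).$$
Put $x_t=U^t(3,0,1)$, $p_t=U^t(4,-7,5)$, and
$$H(\theta,w)=\tfrac12\|w\|^2-\langle A\theta,w\rangle+\sum_{t=0}^3\zeta\big(\langle p_t,w\rangle-16\big).$$
Then $\eta=2\sqrt2/3<1$ and $I\preceq\nabla_w^2H\preceq261I$, so the curvature-checked method of GLC converges.

The numbers $\langle p_0,x_t\rangle$ for $t=0,1,2,3$ are $17,-26,-7,16$. By symmetry, only term $t$ of the sum is active at $x_t$. Hence
$$\nabla_wH(x_0,x_0)=(9,-9,6)=3(x_0-x_1),\qquad\nabla_wH(x_0,x_1)=(9,5,-6).$$
These vectors are orthogonal, so exact line search moves from $x_0$ to $x_1$. By symmetry, TD then visits $x_0,x_1,x_2,x_3$ forever. Each step lowers its frozen loss by $12$, whereas the certificate (4) would require $33$.
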